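# Rationing the Herd: The Exact Power of Private Control of Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An information mediator decides how much each user learns, while users also learn from one another's choices. If signals have bounded precision and both choices and precisions are public, the probability of a mistake stays above a constant under every policy. We show that this barrier falls when each user sees her own precision but not the precisions of others. Our planner starts with no information advantage and never sees a signal. It cannot hide an action, make a payment, or improve a signal. By withholding signals alone, it leads Bayesian agents from a uniform prior to the correct action with probability arbitrarily close to one, however weak the signals are. For every prior, we find the least long-run error and the closure of the set of long-run outcomes. We also determine the optimal speed. At the uniform prior, the least expected number of mistakes among $T$ agents is $\Theta(\log^3T)$, against $\Theta(T)$ under public control. Finally, for finite state and action spaces and priors at which agents are indifferent, we show under nondegeneracy conditions that the planner can approximate every outcome available to a fully informed Bayesian persuader.

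## 1 Introduction

Arghal, He, Saeedi Bidokhti and Sarkar (2025) model an information mediator, such as an LLM assistant, as a planner that sets the precision of each agent's signal in a sequential learning process. They ask how far such a planner can steer society. They assume that every choice of precision is public, and list this as a limitation in their Remark 2.

In practice, a diner can tell whether her assistant gave her a useful review, and she can see where earlier diners went. She usually cannot tell which of them were given a useful review. We determine the planner's power in this situation, allowing it only to *lower* precision.

The following example shows the mechanism. Suppose the public is almost evenly divided about a restaurant but leans toward going. Signals are correct with probability $p$. The planner secretly draws a starting time uniformly from $\{1,\dots,M\}$. Diners before that time get no signal, so they go. Later diners get a signal, until one of them stays away. If diners follow their signals, the first refusal occurs at time $t$ with probability
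$$\frac{1-p^t}{M}\ \text{ if the restaurant is good},\qquad \frac{1-(1-p)^t}{M}\ \text{ if it is bad}.$$

The second number is larger, so a diner with a bad signal is willing to refuse when the initial lean is small enough. For most $t$ the two numbers are nearly equal, so the public learns almost nothing. The planner knows the starting time and has read at least one real signal from the actions. It can repeat the exercise until it knows the state, while the public remains undecided.

**Contributions and Outline**

1. **The Exact Limit of Learning.** We give an explicit formula for the least long-run error at every prior (Theorem 1). It is zero at the uniform prior. Switching signals on and off is enough to approach it.
2. **The Optimal Speed.** At the uniform prior, and at all but countably many priors outside the cascade region, the optimal excess error at time $T$ is $\exp(-\Theta(T^{1/3}))$. The optimal total excess error is $\Theta(\log^3T)$ (Theorem 2).
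3. **Persuasion by an Uninformed Planner.** The attainable outcomes are those of Bayesian persuasion, cut by one linear inequality (Theorem 3). At nondegenerate indifference priors of general finite decision problems, nothing is cut (Theorem 4).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4–6 state the results. The appendices contain the proofs.

## 2 Related Work

**Social Learning.** Wrong herds under bounded signals go back to Banerjee (1992), Bikhchandani et al. (1992), and Smith and Sørensen (2000). Known remedies restrict which actions are observed (Acemoglu et al., 2011; Sugano, 2026), add agents who ignore the history (Peres et al., 2020), or have agents report signals to a coordinator (Wei and Anastasopoulos, 2023). Here every agent is rational, sees every earlier action, and reports nothing.

**Information Design.** Our model is that of Arghal et al. (2025), with precision capped and privately observed. We use none of their theorems. Arieli, Gradwohl and Smorodinsky (2023) design one signal structure for all agents. Arieli, Babichenko and Hann-Caruthers (2024) let a regulator garble bounded signals to make a correct herd more likely; we know that work through the account in Brandl et al. (2026). Our results require secrecy, since publicly known garblings of a bounded signal leave the public belief bounded.

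Brandl et al. (2026) show that, for tail-regular unbounded signals, controlling the disclosure of past actions cannot make an infinite expected number of mistakes finite. Our planner has the complementary instrument: it controls signals and must leave actions public. Our benchmark for its power is the sender of Kamenica and Gentzkow (2011).

**Incentivized Exploration.** In Kremer et al. (2014), Mansour et al. (2020), and Koh and Li (2026), a designer observes outcomes and can keep them from later agents. Our planner observes no outcome that is not already public. We borrow two ideas from this literature: hiding experiments at random positions (Mansour et al., 2020), and growing a small probability of exploration geometrically (Sellke and Slivkins, 2023). The secret starting time also creates a form of the position uncertainty studied by Monzón and Rapp (2014).

## 3 Social Learning Model

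The state is $\omega\in\{G,B\}$. We name the states so that the prior $b=\mathbb P(\omega=G)$ lies in $[1/2,1)$. Fix a baseline precision $p\in(1/2,1)$. Agents $i=1,2,\dots$ choose actions $a_i\in\{G,B\}$ in order, and $h_i=(a_1,\dots,a_i)$ is the public history.

### 3.1 Agents' Decision Problems

Agent $i$ observes $h_{i-1}$, her precision $q_i\in[1/2,p]$, a message $m_i$, and a signal $s_i\in\{G,B\}$. Given the state and everything that came before, $s_i=\omega$ with probability $q_i$. We say she has *no signal* when $q_i=1/2$. She maximizes the probability that $a_i=\omega$. Later agents observe only $a_i$.

Write $e_i=\mathbb P(a_i\ne\omega)$. An agent can copy her predecessor, so $e_i$ is nonincreasing.

### 3.2 The Planner's Problem

The planner has a private random seed $R$, independent of the state and the signal noise. It chooses $(q_i,m_i)$ as a function of $(R,h_{i-1})$. It commits to this rule, and the agents know the rule. A *policy* consists of the rule and a best response for each agent. Random tie-breaking is included, since messages can carry random numbers.

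An altruistic planner wants few mistakes. A biased planner wants a particular action. We charge no control costs. For the altruistic planner of Arghal et al., all precisions $q_i\le p$ are likewise free.

For comparison, consider *public control*, under which every $(q_i,m_i)$ is shown to later agents, and let $b\le p$. Each agent then starts from the public belief $\pi$ and errs with probability $\min(\pi,1-\pi,1-q_i)$. The belief moves only while it lies in $[1-p,p]$, and then by one signal. Hence
$$e_i\ \ge\ \frac{(1-p)^2}{p^2+(1-p)^2}\qquad\text{for all }i\text{ under public control.}\tag{1}$$

**Remark 1.** No agent is misled about her own signal. The planner can, however, withhold that signal entirely. Our lower bounds hold for every tie-breaking rule. The policies for Theorem 1 need only the convention of Arghal et al. that an indifferent agent follows her signal. The other constructions let indifferent agents do as the planner recommends.

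## 4 Optimal Altruistic Policies

Let $\varphi:[0,1]\to[0,1]$ be the piecewise linear function through the points $(p^k,(1-p)^k)$, $k=0,1,2,\dots$, with $\varphi(0)=0$. Define
$$g_b(\alpha)=b\alpha-(1-b)\varphi(\alpha)-(2b-1),$$
$$\alpha(b)=\min\{\alpha\in[0,1]:g_b(\alpha)\ge0\},\qquad e^*(b)=(1-b)\,\varphi(\alpha(b)).$$
Also let $\kappa=\log(1-p)/\log p>1$.

**Theorem 1.** *For every prior $b$, the infimum over policies of $\lim_i e_i$ equals $e^*(b)$. It is approached by policies that send no messages and use only the precisions $1/2$ and $p$. Moreover, $e^*(1/2)=0$, and $e^*(b)=\Theta((2b-1)^\kappa)$ as $b\downarrow1/2$.*

The proof is in Appendix B.1. The only unavoidable error is a wrong herd that starts with the first agent. Once someone dissents, the planner can make the remaining error negligible. If $b>p$, nobody ever dissents and $e^*(b)=1-b$.

The gain is large even away from the uniform prior. For $p=0.7$:

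| Prior $b$ | 0.50 | 0.55 | 0.60 | 0.65 | 0.70 |
|---|---|---|---|---|---|
| Private control, $e^*(b)$ | 0 | 0.17% | 1.28% | 4.67% | 9% |
| Public control, lower bound (1) | 15.5% | 15.5% | 15.5% | 15.5% | 15.5% |

Keeping the public undecided hurts early agents. The next theorem measures this cost. Let $\Delta_i=e_i-e^*(b)\ge0$.

**Theorem 2.** *Let $b\in[1/2,p)$, and suppose $\alpha(b)\notin\{p,p^2,\dots\}$. This includes $b=1/2$ and excludes only countably many priors. As $T\to\infty$ and $\delta\uparrow1$,*
$$\inf\Delta_T=e^{-\Theta(T^{1/3})},\qquad \inf\sum_{i\le T}\Delta_i=\Theta(\log^3T),\qquad \inf\sum_{i\ge1}\delta^{i-1}\Delta_i=\Theta\Big(\log^3\frac1{1-\delta}\Big).$$
*The infima are over policies, which may depend on $T$ or $\delta$. The constants depend only on $b$ and $p$. The lower bounds hold for every $b\in[1/2,p)$.*

The proof is in Appendices B.2 and B.3. The cube arises from three factors. To reach error $e^{-n}$, the planner needs about $n$ secret readings. Each reading must be spread over about $n$ periods to keep the total leakage small. This procedure still fails with constant probability, so the planner first runs it with probability only $e^{-n}$. It then uses the successful runs to insure a larger set of runs against failure. Reaching probability close to one takes about $n$ such stages.

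## 5 Optimal Biased Policies

The *outcome* for agent $i$ is the pair
$$(x_i,y_i)=\big(\mathbb P(a_i=G,\omega=G),\ \mathbb P(a_i=G,\omega=B)\big).$$
A *long-run outcome* is the limit of these pairs under some policy.

**Theorem 3.** *The closure of the set of long-run outcomes is the possibly degenerate triangle*
$$\{(x,y):\ x\le b,\quad x-y\ge 2b-1,\quad y\ge e^*(b)\}.$$
*Under every policy, every agent's outcome lies in this triangle.*

The proof is in Appendix B.4. A sender who can design any experiment about the state obtains the same set with $0$ in place of $e^*(b)$. Thus $e^*(b)$ measures everything the planner loses in the long run by being uninformed and restricted to weak symmetric signals.

For example, a planner biased toward the initially unpopular action $B$ can approach a long-run probability of $2(1-b)-2e^*(b)$ for that action, and cannot exceed it. The informed sender obtains $2(1-b)$.

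## 6 General States, Actions, and Signals

Now let the state space $\Omega$ and the action set $A$ be finite, with common payoff $u(a,\omega)$. Assume each action is the unique optimum at some belief. Each agent has a conditionally independent signal with law $f(\cdot\mid\omega)$ on a finite set. These laws differ across states.

The planner chooses a garbling of each agent's signal. That agent alone sees the garbled signal, the garbling used, and a message. As before, the planner sees only its seed and the actions.

Call a full-support prior *pivotal* if at least two actions are optimal at it and, for any two such actions, some signal realization breaks the tie between them. Call a law on $\Omega\times A$ *obedient* if each action of positive probability is optimal conditional on being drawn. The obedient laws with state marginal $b$ are exactly the outcomes of Bayesian persuasion at prior $b$.

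**Theorem 4.** *At a pivotal prior $b$, the closure of the set of limit laws of $(\omega,a_i)$ is the set of all obedient laws with state marginal $b$. In particular, the planner can approach full-information welfare, and the Bayesian persuasion value of any objective of its own.*

The proof is in Appendix B.5.

With more than two actions, this gives nearly complete learning on open sets of priors. Take two states, a binary signal, and a third, safe action that is optimal on $[\pi_1,\pi_2]$. Suppose the prior lies inside this interval and the two signal realizations move the belief out of it on opposite sides. Garble the first signal so that the posteriors are $\pi_1$ and $\pi_2$, and let the first agent take the corresponding risky action. Both resulting public beliefs are pivotal.

## 7 Conclusion

Whether users can see how well others were informed has a large effect on a mediator's power. If they can, bounded signals impose a constant error rate. If they cannot, a mediator that only withholds information can remove almost every wrong herd except one that is present from the start. The same freedom lets a biased mediator act almost like an informed persuader. Requiring a mediator to be truthful with each user therefore does little to limit its influence.

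Three questions remain open: the rate at the priors excluded from Theorem 2, the outcome set at general non-pivotal priors, and the optimum when agents have outside signals that cannot be withheld.

## References

- Acemoglu, D., Dahleh, M., Lobel, I., and Ozdaglar, A. (2011). Bayesian learning in social networks. *Review of Economic Studies*.
- Arghal, R., He, K., Saeedi Bidokhti, S., and Sarkar, S. (2025). Steering the herd: A framework for LLM-based control of social learning. arXiv:2504.02648.
- Arieli, I., Babichenko, Y., and Hann-Caruthers, W. (2024). As cited in Brandl et al. (2026).
- Arieli, I., Gradwohl, R., and Smorodinsky, R. (2023). Herd design. *American Economic Review: Insights*.
- Banerjee, A. (1992). A simple model of herd behavior. *Quarterly Journal of Economics*.
- Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*.
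- Brandl, F., Huang, W., and Jain, A. (2026). On the inefficiency of social learning. arXiv:2602.08812.
- Kamenica, E., and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*.
- Koh, A., and Li, R. (2026). Balanced social learning. arXiv:2610.25814.
- Kremer, I., Mansour, Y., and Perry, M. (2014). Implementing the "wisdom of the crowd". *Journal of Political Economy*.
- Mansour, Y., Slivkins, A., and Syrgkanis, V. (2020). Bayesian incentive-compatible bandit exploration. *Operations Research*.
- Monzón, I., and Rapp, M. (2014). Observational learning with position uncertainty. *Journal of Economic Theory*.
- Peres, Y., Rácz, M., Sly, A., and Stuhl, I. (2020). How fragile are information cascades? *Annals of Applied Probability*.
- Sellke, M., and Slivkins, A. (2023). The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *Operations Research*.
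- Smith, L., and Sørensen, P. (2000). Pathological outcomes of observational learning. *Econometrica*.
- Sugano, T. (2026). Social learning on deterministic networks. arXiv:2612.21919.
- Wei, X., and Anastasopoulos, A. (2023). Sequential Bayesian learning with a self-interested coordinator. arXiv:2305.06793.

## A Social Learning Dynamics

Throughout, $C$ denotes a positive constant that depends only on $b$ and $p$ and may change from line to line. For an event $E$, let
$$D(E)=\mathbb P(E,\omega=G)-\mathbb P(E,\omega=B).$$
We identify a history with the event that it occurs, and write $G^i$ for the history of $i$ actions $G$.

Call period $i$ a *test* if $q_i>1/2$ and, given $(h_{i-1},q_i,m_i)$, the action depends on $s_i$. In a test, optimality forces $a_i=s_i$. Put $d_i=2q_i-1$ in a test and $d_i=0$ otherwise. Then $d_i$ is a function of $(R,h_{i-1})$. Outside tests, $a_i$ is independent of $\omega$ given $(R,h_{i-1})$.

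### A.1 Public Histories

**Lemma 5.** *For every history $h$ of length $i-1$, we have $D(hG)\ge0\ge D(hB)$ and*
$$\mathbb E[d_i;\,h_{i-1}=h]\le|D(hG)|+|D(hB)|.$$
*Extending a history by repeating its last action never decreases $|D|$. Also, $D(G^i)\ge2b-1$.*

*Proof.* The signs follow from the agent's optimality. Hence
$$|D(hG)|+|D(hB)|=\mathbb P(h,a_i=\omega)-\mathbb P(h,a_i\ne\omega).$$
Conditional on $(h,q_i,m_i)$, the probability of being right minus that of being wrong is $2q_i-1$ in a test and is nonnegative otherwise. This gives the inequality. The last two claims follow from the signs and $D(h)=D(hG)+D(hB)$. ∎

### A.2 The Likelihood of a Herd

The function $\varphi$ interpolates the convex function $\alpha^\kappa$ at the points $p^k$. It is therefore convex and increasing, and
$$\alpha^\kappa\le\varphi(\alpha)\le\frac{\alpha^\kappa}{1-p},\qquad \varphi(p\alpha)=(1-p)\varphi(\alpha).\tag{2}$$

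**Lemma 6.** *Fix $(R,h_t)$, an action $a$, and $T\ge t\geq 0$. Let $\alpha$ and $\beta$ be the conditional probabilities of $a_{t+1}=\dots=a_T=a$ in state $a$ and in the other state. Then $\beta\ge\varphi(\alpha)$.*

*Proof.* The set $\{(\alpha,\beta)\in[0,1]^2:\beta\ge\varphi(\alpha)\}$ is convex and contains $(1,1)$. By (2), it is closed under coordinatewise multiplication by $(0,0)$, $(1,1)$, and $(p,1-p)$. It is thus closed under multiplication by any point of their convex hull. Each period multiplies $(\alpha,\beta)$ by $(0,0)$, $(1,1)$, or $(q,1-q)$ with $q\in[1/2,p]$. All of these lie in that hull. ∎

### A.3 The Threshold $\alpha(b)$

**Lemma 7.** *We have $\alpha(1/2)=0$, $\alpha(p)=p$, and $\alpha(b)=1$ for $b>p$. For $b\in(1/2,p)$, we have $\alpha(b)\in(0,p)$, $g_b>0$ on $(\alpha(b),1)$, and*
$$2b-1\le\alpha(b)\le\frac{2(2b-1)}{2p-1}.$$

*Proof.* The function $g_b$ is continuous and concave, with $g_b(0)=1-2b$, $g_b(p)=p-b$, and $g_b(1)=0$. It is affine on $[p,1]$ and has slope $2b-1$ on $[p^2,p]$. These facts give everything except the displayed bounds.

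For those, put $\alpha=\alpha(b)$, so that $2b-1=b\alpha-(1-b)\varphi(\alpha)\le\alpha$. Convexity and $\alpha\le p$ give $\varphi(\alpha)\le\alpha(1-p)/p$. Hence $2b-1\ge b\alpha(2p-1)/p\ge\alpha(2p-1)/2$. ∎

## B Proofs

### B.1 Proof of Theorem 1: Long-run error

**Lower bound.** Let $\alpha$ and $\beta$ be the probabilities of $G^i$ in states $G$ and $B$. Averaging Lemma 6 over $R$ gives $\beta\ge\varphi(\alpha)$. Lemma 5 gives $b\alpha-(1-b)\beta\ge2b-1$. So $g_b(\alpha)\ge0$, whence $\alpha\ge\alpha(b)$ and
$$\mathbb P(h_i=G^i,\ \omega=B)\ge e^*(b).\tag{3}$$

**Preliminaries.** The upper bound is built from rounds. Put $c=1/(1-p)$. We state the next lemma for a public belief favoring $G$; the other case is symmetric. Probabilities are conditional on the history at the start of the round.

**Lemma 8.** *Suppose the public belief in $G$ is $\pi\in(1/2,p)$. For every $M\ge2$ there is a round of at most $M$ periods, with no messages and only the precisions $1/2$ and $p$, in which all best responses are strict. It ends at the first action $B$ (a* dissent*) or after $M$ actions $G$. It has the following properties.*

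*(a) The probability of no dissent lies in $[\alpha(\pi),\alpha(\pi)+c/M]$ in state $G$, and in $[\varphi(\alpha(\pi)),\varphi(\alpha(\pi))+c/M]$ in state $B$.*

*(b) After a dissent, the public belief $\pi'$ in $B$ lies in $(1/2,p)$, and $\mathbb E[2\pi'-1;\text{ dissent}]\le c/M$.*

*(c) The planner learns one fresh signal of precision $p$.*

*Proof.* Choose $\alpha\in(\alpha(\pi),p]$ so that $\alpha-\alpha(\pi)$ and $\varphi(\alpha)-\varphi(\alpha(\pi))$ are both at most $1/M$. Using fresh randomness, draw $\tau$ uniformly from $\{1,\dots,M\}$. Independently draw $N\ge1$, supported on two consecutive integers, with $\mathbb E\,p^N=\alpha$. While the round lasts, give precision $p$ in periods $\tau,\dots,\tau+N-1$ and no signal in the others.

We claim that agents without a signal choose $G$ and agents with a signal follow it. Assume this holds before period $t$. For every value of $(\tau,N)$, the actions so far in the round are weak evidence for $G$. So agent $t$'s belief before she reads her signal is at least $\pi$. She strictly prefers $G$ if she has no signal or has signal $G$.

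Put $\alpha_t=\max(\alpha,p^t)$. In state $G$, the probability that the round reaches her and she receives an informative signal $B$ is
$$\frac1M\,\mathbb E\sum_{j<\min(N,t)}p^j(1-p)=\frac{1-\alpha_t}{M}.$$
In state $B$ it is $(1-\varphi(\alpha_t))/M$. This event therefore has
$$D=-g_\pi(\alpha_t)/M<0$$
by Lemma 7. She strictly prefers $B$, which proves the claim.

The probabilities of no dissent are $M^{-1}\sum_{t\le M}\alpha_t$ and $M^{-1}\sum_{t\le M}\varphi(\alpha_t)$. Summing geometric series gives (a).

For (b), the sign of $D$ gives $\pi'>1/2$. The dissenter's belief in $G$ exceeded $1/2$ before her signal, which gives $\pi'<p$. Also,
$$\mathbb E[2\pi'-1;\text{ dissent}]=\frac1M\sum_{t\le M}g_\pi(\alpha_t)\le g_\pi(\alpha)+\frac1M\sum_{t\ge1}p^t\le\frac cM.$$

For (c), period $\tau$ is always reached, and $a_\tau=s_\tau$. ∎

**The protocol.** Let $b\in[1/2,p)$, let $K$ be odd, and let $M\ge2$. The protocol $\Pi(K,M)$ begins with an *opening*.

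- If $b>1/2$, the opening is one round. If it has no dissent, the protocol stops.
- If $b=1/2$, the opening is one period. The precision is $p$ with probability $1/M$ and is $1/2$ otherwise. The agent follows her signal, so the public belief in state $a_1$ becomes $1/2+(p-1/2)/M$.

The protocol then runs $K$ further rounds, stopping if one has no dissent. Let $F$ be the event that one of these $K$ rounds has no dissent. Let $S$ be the event that all $K$ end in dissent. Both events are public. On $S$, the planner's *verdict* $v$ is the majority of the $K$ signals from Lemma 8(c). Writing $\pi_{\rm end}$ for the final public belief in $G$, we have
$$\mathbb P(F)\le\frac{CK}{M},\qquad \mathbb E\big[|2\pi_{\rm end}-1|;S\big]\le\frac cM,\qquad \mathbb P(S,v\ne\omega)\le(4p(1-p))^{K/2}.\tag{4}$$

To see the first bound, note that a round started at belief $\pi$ has no dissent with probability at most $\alpha(\pi)+c/M\le C(2\pi-1)+c/M$, by Lemmas 7 and 8(a). The expectation of $2\pi-1$, on the event that the round is played, is at most $c/M$. This follows from Lemma 8(b), or directly after the one-period opening. The second bound is Lemma 8(b) for the last round. The third is the Chernoff bound for $K$ independent signals.

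**Upper bound.** On $S$, give the next agent precision $p$ if $v=B$ and no signal if $v=G$. She can infer $v$, and later agents can copy her. So their probability of erring on $S$ is at most $\mathbb P(S,v\ne\omega)$. Give no other signals after the protocol.

An opening round with no dissent contributes error at most $e^*(b)+c/M$, by Lemma 8(a). Hence
$$\lim_i e_i\le e^*(b)+CK/M+(4p(1-p))^{K/2}.$$
Let $M\to\infty$ and then $K\to\infty$.

If $b=p$, give the first agent precision $p$ and let her follow her signal. After $G$, stop; this contributes error $(1-p)^2=e^*(p)$. After $B$, the public belief is $1/2$ and the construction above applies. If $b>p$, giving no signals attains $e^*(b)=1-b$.

The asymptotics of $e^*$ follow from (2) and Lemma 7. ∎

### B.2 Proof of Theorem 2: Lower bounds

**Proof Sketch.** An accurate herd needs many earlier tests. Tests made soon after a change of action leak information to the public. Tests made after long runs of one action take time. We look at a moment when public information has been growing quickly, and show that too few tests of either kind can have taken place.

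**Preliminaries.** Fix $b\in[1/2,p)$ and any policy. Define
$$U_t=\sum_{|h|=t,\ h\ne G^t}|D(h)|,\qquad \xi_t=\mathbb P(h_t\ne G^t,\ a_t\ne\omega),\qquad u_0=\frac{1-b-e^*(b)}3>0.$$
By Lemma 5, $U_t$ is nondecreasing and $U_t=\mathbb P(h_t\ne G^t)-2\xi_t$. Also,
$$\Delta_t=\big[\mathbb P(h_t=G^t,\omega=B)-e^*(b)\big]+\xi_t,$$
and the bracket is nonnegative by (3). Since $\mathbb P(h_t\ne G^t)\ge1-b-\mathbb P(h_t=G^t,\omega=B)$, it follows that
$$\Delta_t\ge\xi_t,\qquad U_t\ge3u_0-2\Delta_t.\tag{5}$$

Let $A_i$ be the length of the final run of equal actions in $h_{i-1}$. Set $A_i=\infty$ if $h_{i-1}=G^{i-1}$, including when $i=1$.

**Lemma 9.** *For all positive integers $t$ and $L$, we have $\sum_{i\le t}\mathbb E[d_i;A_i<L]\le LU_t$.*

*Proof.* By Lemma 5, the left side is at most the sum of $|D(h)|$ over histories $h$ of length at most $t$ that contain a $B$ and whose final run has length at most $L$. Extend each such $h$ to length $t$ by repeating its last action. This does not decrease $|D|$. Among histories with a given final run length, the extension is injective. So each of the $L$ run lengths contributes at most $U_t$. ∎

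**Lemma 10.** *If $\Delta_{T_0}\le u_0$, then $\Delta_T\ge\exp(-CT_0^{1/3})$ for every $T$.*

*Proof.* Let $n=\lceil T_0^{1/3}\rceil$. Choose $t\in\{1,\dots,T_0\}$ to maximize $U_t4^{-t/n^2}$, and put $U=U_t$. By (5), $U_{T_0}\ge u_0$. Therefore
$$U\ge u_04^{-n},\qquad U_{t-jn^2}\le4^{-j}U\quad\text{whenever }j\geq0\text{ and }t-jn^2\ge1.$$

Cover $\{1,\dots,t\}$ by the windows
$$W_j=\{i\ge1:\ t-(j+1)n^2<i\le t-jn^2\},\qquad j=0,\dots,n-1.$$
Call a test at $i\in W_j$ *young* if $A_i<2^jn$, and *old* otherwise.

*Young tests.* By Lemma 9, the sum of $d_i$ over young tests has expectation at most $\sum_j2^jn4^{-j}U\le2nU$. It exceeds $8n$ with probability at most $U/4$.

*Old tests.* Call period $i$ a *switch* if $a_i\ne a_{i-1}$, where $a_0=G$. Two old tests in $W_j$ that are both switches lie at least $2^jn$ periods apart. So the number $Y$ of old tests that are switches is at most $\sum_{j<n}(1+n2^{-j})\le3n$.

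Given $(\omega,R,h_{i-1})$, a test is a switch with probability at least $1-p$. Thus $\frac{2}{1+p}\,2^{-\mathbf 1\{\text{switch}\}}$ has conditional mean at most one in each test. If $X$ counts the old tests, multiplying these factors gives
$$\mathbb E\big[(2/(1+p))^X\,2^{-Y}\big]\le1.$$
Hence $\mathbb P(X\ge k)\le8^n((1+p)/2)^k$. This is at most $U/4$ for $k=Cn$ with $C$ large.

*The planner's belief.* A test changes the log-odds of the state given $(R,h_i)$ by $\log(q_i/(1-q_i))\le d_i/(1-p)$ in absolute value. Other periods do not change them. So, outside an event of probability at most $U/2$, both states have probability at least $e^{-Cn}$ given $(R,h_t)$. Let $\Gamma$ be the event that this bound holds and $h_t\ne G^t$. It is determined by $(R,h_t)$.

*The herd.* Take $T\ge t$ and let $H=\{a_t=\dots=a_T\}$. Lemma 5 gives $\mathbb P(h_t\ne G^t,H,a_t=\omega)\ge U$. Therefore $\mathbb P(\Gamma,H,a_t=\omega)\ge U/2$.

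Let $\alpha$ be the probability of $H$ given $(R,h_t)$ and $\omega=a_t$. Then $\mathbb E[\alpha\mathbf 1_\Gamma]\ge U/2$. By Lemma 6, (2), and Jensen's inequality,
$$\Delta_T\ge\xi_T\ge\mathbb P(\Gamma,H,a_t\ne\omega)\ge e^{-Cn}\,\mathbb E[\alpha^\kappa\mathbf 1_\Gamma]\ge e^{-Cn}(U/2)^\kappa.$$
Since $U\ge u_04^{-n}$, this proves the claim for $T\ge t$. Monotonicity of $\Delta_T$ covers $T<t$. ∎

**The three lower bounds.** Taking $T_0=T$ gives $\Delta_T\ge\min\{u_0,\exp(-CT^{1/3})\}$.

Next take $T_0=\lfloor c'\log^3T\rfloor$ for a small constant $c'>0$. If $\Delta_{T_0}>u_0$, then $\sum_{i\le T}\Delta_i\ge u_0T_0$. Otherwise Lemma 10 gives $\Delta_i\ge T^{-1/2}$ for all $i$, so the sum is at least $\sqrt T$. In both cases it is $\Omega(\log^3T)$.

For the discounted sum, take $T=\lfloor1/(1-\delta)\rfloor$ and use $\delta^{i-1}\ge1/e$ for $i\le T$. ∎

### B.3 Proof of Theorem 2: Upper bounds

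For each integer $n\ge2$, put $\varepsilon=e^{-n}$. We construct a policy with
$$\Delta_i\le C\varepsilon\quad\text{for all }i\ge Cn^3.\tag{6}$$
The three upper bounds follow by taking $n$ to be a small multiple of $T^{1/3}$, $\lceil\log T\rceil$, and $\lceil\log(1/(1-\delta))\rceil$, respectively. We first treat $b=1/2$.

**Preliminaries.** The *weight* of an event $E$ is the vector $(\mathbb P(E\mid G),\mathbb P(E\mid B))$. Put
$$w_G=(1-\varepsilon,\varepsilon),\qquad w_B=(\varepsilon,1-\varepsilon),\qquad \mathbf 1=w_G+w_B.$$
An event is *balanced* if its weight is a multiple of $\mathbf 1$. By randomizing, the planner can split any event it observes into parts with proportional weights.

A *block* is a run of $\Pi(K,M)$ from the uniform prior, padded with no-signal periods to length $KM+1$. The verdict is not announced. Let $P(z)$ be the probability that a block produces the action string $z$, and consider only strings with $P(z)>0$. Call $z$ *good* if
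$$z\in S,\qquad \mathbb P(\omega=G\mid z)\in[2/5,3/5],\qquad \mathbb P(v\ne\omega\mid z)\le\varepsilon/4.$$
Call it *bad* otherwise. By (4) and Markov's inequality, the probability $\rho$ of a bad string satisfies
$$\rho\le CK/M+5c/M+4(4p(1-p))^{K/2}/\varepsilon.$$
Choose $K=O(n)$ and then $M=O(n)$ so that $\rho\le1/50$. A block lasts $O(n^2)$ periods. Note that $\rho>0$ by Lemma 8(a).

Write the weight of $z$ as $\mu_zw_G+\nu_zw_B$ with real coefficients. Then
$$\mu_z+\nu_z=2P(z),\qquad |\mu_z-\nu_z|=\frac{2P(z)\,|2\mathbb P(\omega=G\mid z)-1|}{1-2\varepsilon}.$$
Since $\varepsilon\le1/4$, every $z$ satisfies
$$|\mu_z-\nu_z|\le4P(z),\qquad \max(\mu_z,\nu_z)\le3P(z),\tag{7}$$
and every good $z$ satisfies
$$\min(\mu_z,\nu_z)\ge0.6P(z).\tag{8}$$

At a good $z$, each verdict has conditional probability at least $2/5-\varepsilon/4\ge1/4$. So each verdict is correct with posterior probability at least $1-\varepsilon$. It follows that $\mu_zw_G$ and $\nu_zw_B$ are nonnegative combinations of the weights of the two events $\{z,v=G\}$ and $\{z,v=B\}$. Those two weights are linearly independent and sum to the weight of $z$. The two coefficients attached to each verdict therefore sum to one. Hence the planner can randomly convert its verdict into a *label* $G$ or $B$, with weights exactly $\mu_zw_G$ and $\nu_zw_B$.

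**The invariant.** The planner may *retire* with label $a$, on an event with a fixed public history and weight proportional to $w_a$. It then tells every later agent that it has retired with label $a$, and gives no signals. Each of those agents has posterior $1-\varepsilon$ on $a$ and chooses $a$.

The policy runs in stages, each of one block's length. Between stages, a planner that is still operating is privately either *idle* or labelled $G$ or $B$. We maintain the following invariant at each public history at which the planner may still be operating:

> The three cases have weights $mr\mathbf 1$, $mw_G$, and $mw_B$, for some $m>0$ and $r\ge0$ that depend on the history.

**Initialization.** With probability $\varepsilon$, the planner runs a block and tells each agent in it that it is doing so. At a good $z$ it forms a label. It retires just enough of the more frequent label to leave both labels with coefficient $\varepsilon\min(\mu_z,\nu_z)$. At a bad $z$ it gives up, tells later agents so, and gives no more signals.

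With probability $1-\varepsilon$, the planner stays idle. It draws a good $z$ with probability proportional to $\min(\mu_z,\nu_z)$ and *scripts* it. This means that it gives no signals and asks the agents in turn to play the actions of $z$. Each such request is a balanced event, so obeying is optimal.

The invariant now holds, and (8) gives $r\le2/\varepsilon$.

**One stage.** Fix the history at the start of the stage. Scale the weights so that $m=1$, and put $\lambda=\min(r,1)$. Define
$$I_z=\begin{cases}\lambda\min(\mu_z,\nu_z),&z\text{ good},\\ P(z)/\rho-\lambda|\mu_z-\nu_z|,&z\text{ bad},\end{cases}\qquad I=\sum_zI_z.$$
By (7) and (8), $I_z\ge46P(z)$ for bad $z$, and
$$I\ge1-4\lambda\rho+0.6\lambda(1-\rho)\ge1+\lambda/2.$$

During the stage the planner acts as follows.

1. On a part of the idle event with weight $\lambda\mathbf 1$, it runs a fresh block and tells the agents so.
2. On the rest of the idle event, it scripts a string drawn with probabilities $I_z/I$.
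3. If labelled, it scripts a string drawn from $P(\cdot\mid\text{bad})$, independently of its label.

The event in case 1 is balanced, so its agents face exactly the incentives of a block at the uniform prior. In cases 2 and 3, the event that an agent sees a given history and request is a union of idle events and of labelled events with equal coefficients on $w_G$ and $w_B$. It is balanced, so obeying is optimal.

At the end of the stage, suppose the string is $z$.

*If $z$ is good,* the planner in case 1 forms a label and retires the excess of the more frequent one. This leaves weights $I_zw_G$ and $I_zw_B$.

*If $z$ is bad,* suppose $\mu_z\ge\nu_z$; the other case is symmetric. In case 3 the two labels each have coefficient $P(z)/\rho$. The planner retires weight $\lambda(\mu_z-\nu_z)w_G$ and makes weight $\lambda(\mu_z-\nu_z)w_B$ idle. This again leaves $I_zw_G$ and $I_zw_B$. In case 1 it becomes idle. The two newly idle events have total weight
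$$\lambda(\mu_zw_G+\nu_zw_B)+\lambda(\mu_z-\nu_z)w_B=\lambda\mu_z\mathbf 1,$$
and $\lambda\mu_z\le3\lambda P(z)$ by (7).

At every $z$, case 2 adds idle weight $(r-\lambda)(I_z/I)\mathbf 1$. So the invariant is restored, with new ratio
$$r'\le\frac{r-\lambda}{1+\lambda/2}+\frac{3\lambda}{46}\le\frac23\,r.$$

**Termination.** After $O(n)$ stages, $r\le\varepsilon$ at every history. The planner then retires if it is labelled and gives up if it is idle. Giving up at initialization, giving up at the end, and retiring with a wrong label each have probability at most $\varepsilon$. The time used is $O(n^3)$. This proves (6) for $b=1/2$.

**Other priors.** Suppose $p^{k+1}<\alpha(b)<p^k$ for some $k\ge1$. We construct an opening after which almost every dissent leaves the public belief at exactly $1/2$. Put
$$c_j=bp^j(1-p)-(1-b)(1-p)^jp.$$
Then $\sum_{j<l}c_j=-g_b(p^l)$. This is negative for $1\le l\le k$ and positive for $l=k+1$.

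Draw $\tau\in\{1,\dots,M'\}$ with probabilities $\sigma_t$ proportional to $\gamma^{|t-M'/2|}$. Give precision $p$ in periods $\tau,\dots,\tau+k-1$. In period $t=\tau+k$, give it with probability
$$\theta_t=-\frac{\sum_{j<k}\sigma_{t-j}c_j}{\sigma_{t-k}c_k}.$$
Give no other signals, and stop at the first dissent or after period $M'$.

The ratios of consecutive $\sigma_t$ lie in $[\gamma,1/\gamma]$. We can therefore fix $\gamma<1$, independently of $M'$, so close to $1$ that $\theta_t\in(0,1)$ for $t>k$ and $\sum_{j<t}\sigma_{t-j}c_j<0$ for $t\le k$. A dissent at time $t$ then has $D<0$ if $t\le k$ and $D=0$ if $t>k$. As in Lemma 8, it is optimal to follow a signal and to choose $G$ without one.

Take $M'=O(n)$ so that $\mathbb P(\tau\le k\text{ or }\tau>M'-k)\le\varepsilon$. Let $\alpha$ and $\beta$ be the probabilities of no dissent in the two states. Given any $\tau\le M'-k$, these probabilities lie on the segment of the graph of $\varphi$ over $[p^{k+1},p^k]$. So $(\alpha,\beta)$ is within $\varepsilon$, in each coordinate, of a point $(\alpha',\varphi(\alpha'))$ on that segment.

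Only dissents at $t\le k$ have $D\ne0$, so $|b\alpha-(1-b)\beta-(2b-1)|\le\varepsilon$. Hence $|g_b(\alpha')|\le2\varepsilon$. On this segment $g_b$ is affine with positive slope and vanishes at $\alpha(b)$. Thus $\alpha'=\alpha(b)+O(\varepsilon)$, and
$$(1-b)\beta=e^*(b)+O(\varepsilon).$$

After a dissent at $t>k$, run the policy for the uniform prior with a fresh seed. Otherwise give no more signals. This proves (6). ∎

### B.4 Proof of Theorem 3: Attainable outcomes

Clearly $x_i\le b$. Summing $D(hG)\ge D(h)$ over histories of length $i-1$ gives $x_i-y_i\ge2b-1$. Inequality (3) gives $y_i\ge e^*(b)$.

The set of long-run outcomes is convex, because the planner can randomize among policies and tell every agent which one it drew. It remains to approach the three vertices.

The vertex $(b,1-b)$ is attained when no signals are given and everyone chooses $G$. For $b>p$, this is the whole triangle.

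The vertex $(b,e^*(b))$ is approached by Theorem 1, since $e_i=(b-x_i)+y_i$. In those policies we may let all agents after the announcement copy their predecessor, so the outcomes converge.

The third vertex is $(2b-1+e^*(b),e^*(b))=(b\alpha(b),e^*(b))$. For $b\in(1/2,p)$, run one round and then give no signals. Everyone repeats the last action, and Lemma 8(a) gives this vertex as $M\to\infty$. For $b=p$, give only the first agent a signal, let her follow it, and let everyone copy her. For $b=1/2$, give no signals and let everyone choose $B$. ∎

### B.5 Proof of Theorem 4: General decision problems

The law of $(\omega,a_i)$ is obedient because agent $i$ optimizes. The set of obedient laws is closed. We prove the reverse inclusion.

**Preliminaries.** Choose a function $\zeta$ from signals to $[-1,1]$, and put
$$Z(\omega)=\sum_s\zeta(s)f(s\mid\omega),\qquad L(a)=\sum_\omega b(\omega)u(a,\omega)Z(\omega).$$
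By our assumptions, for $\zeta$ outside finitely many hyperplanes, $Z$ is injective and $L$ is injective on the actions optimal at $b$. Fix such a $\zeta$. Among those actions, let $a_+$ maximize $L$ and let $a_-$ minimize it.

For $\sigma\in\{+,-\}$ and $\eta\in(0,1/4]$, the *$\sigma$-test* is the garbling that reports "confirm" with probability $1/2+\sigma\eta\zeta(s)$ and "doubt" otherwise. In state $\omega$, it confirms with probability $r=1/2+\sigma\eta Z(\omega)\in[1/4,3/4]$.

**One round.** A $\sigma$-round starts at a public belief $\pi$ at which $a_\sigma$ is optimal. Draw $\tau\in\{1,\dots,M\}$ with $\mathbb P(\tau=t)$ proportional to $t$. Give no signal before $\tau$. From $\tau$ on, give the $\sigma$-test, and stop at the first action $a_{-\sigma}$ or after period $M$. The intended behavior is to choose $a_{-\sigma}$ after "doubt" and $a_\sigma$ otherwise.

An agent without a signal knows that testing has not begun. Her belief is $\pi$, so she complies. For a tested agent in period $t$, the likelihoods of her information after "confirm" and after "doubt" are proportional to
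$$\psi_t(r)=\sum_{j=0}^{t-1}\Big(1-\frac jt\Big)r^{j+1},\qquad \chi_t(r)=\sum_{j=0}^{t-1}\Big(1-\frac jt\Big)r^j(1-r)=1-\frac1t\sum_{j=1}^tr^j.$$

Both $\psi_t(r)$ and $\sum_{j=1}^tr^j$ are polynomials with coefficients in $[0,1]$ and linear coefficient $1$. Uniformly over such polynomials $\Psi$,
$$\Psi(r)=\Psi(1/2)+\sigma\eta\Psi'(1/2)Z(\omega)+O(\eta^2),\qquad 1\le\Psi'(1/2)\le4.$$

Take $\pi=b$. The constant terms cancel in comparisons between actions optimal at $b$. So, for small $\eta$ and all $t$, the strictly best of those actions is $a_\sigma$ after "confirm" and $a_{-\sigma}$ after "doubt". Moreover, $\psi_t$ and $\chi_t$ are at least $1/4$ and uniformly Lipschitz on $[1/4,3/4]$. Both posteriors are therefore within $O(\eta)$ of $b$, and all other actions are strictly worse.

Fix such an $\eta$, independently of $M$. For each $M$, these finitely many strict inequalities continue to hold for $\pi$ near $b$.

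After a doubt at time $t$, the public belief is proportional to $\pi\chi_t(r)$, and $a_{-\sigma}$ is optimal there. We have $1-3/t\le\chi_t\le1$. In every state, the probability of no doubt is at most $6/M$. The probability that $\tau\le\sqrt M$ also tends to zero. This proves the following statement.

> For every neighborhood $V$ of $b$ and every $\varepsilon'>0$, there are $M$ and a neighborhood $V'$ of $b$ with this property. A $\sigma$-round started in $V'$ is incentive compatible, and with probability at least $1-\varepsilon'$ it ends with a doubt and a public belief in $V$.

**Learning the state.** Fix $K$, $\varepsilon>0$, and a final neighborhood of $b$. Apply the statement backward $K$ times with $\varepsilon'=\varepsilon/K$, and run the resulting rounds with alternating signs. The first starts at $b$, which lies in every neighborhood. If a round fails to end as required, give no more information.

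The first test of each round shows the planner a fresh Bernoulli sample with mean $1/2\pm\eta Z(\omega)$ and known sign. Since $Z$ is injective and $\eta$ does not depend on $K$, the planner has an estimate $\hat\omega$ whose error probability tends to zero as $K\to\infty$.

Now apply Markov's inequality. For any $\varepsilon''>0$, we can choose the parameters so that, with probability at least $1-\varepsilon''$, the rounds end at a public history given which the law of $(\omega,\hat\omega)$ is within $\varepsilon''$ of the diagonal law with marginal $b$.

**Persuasion.** Call a law $\mu$ on $\Omega\times A$ with marginal $b$ *strictly obedient* if every action has positive probability and is uniquely optimal conditional on being drawn. At the histories just described, give no signal and recommend an action drawn from $\mu(\cdot\mid\hat\omega)$. For small $\varepsilon''$, the agent strictly prefers to obey. Later agents receive no signals or messages, so they share her posterior and copy her. At all other histories, give no further information and let agents repeat one optimal action. The limit law tends to $\mu$ as $\varepsilon''\to0$.

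It remains to show that strictly obedient laws are dense among obedient ones. Distinct actions have distinct payoff vectors, so the beliefs with a unique optimal action form an open dense set. For each $a$, choose an interior belief $\pi_a$ at which $a$ is uniquely optimal. For small $t>0$, the vector
$$\pi_0=\frac{b-t\sum_a\pi_a}{1-t|A|}$$
is an interior belief. Perturb one $\pi_a$ so that $\pi_0$ also has a unique optimal action. Splitting $b$ into these beliefs gives a strictly obedient law. Mixing an arbitrarily small amount of it into any obedient law makes that law strictly obedient. ∎
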